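# Sharp convergence conditions and rates for a regularized proximal contraction method for variational inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper studies the regularized multi-step inertial proximal contraction method of Ha, Hieu and Muu. The method uses a strongly monotone Lipschitz operator to select a zero of the sum of a maximally monotone operator and a monotone Lipschitz operator in a Hilbert space. Under their stepsize conditions, strong convergence is proved without slow variation of the regularization parameters $\alpha_n$. The conditions that remain are necessary if the inertial terms may have arbitrary directions. Suppose further that the Tikhonov solutions converge with order $\alpha^\nu$, $0<\nu\le1$, and that the inertial terms are small enough. For $\alpha_n=an^{-p}$, $0<p\le1$, with $a$ large when $p=1$, the error is $O(n^{-\theta})$, where $\theta=\min\{p\nu,(1-p+3p\nu)/4\}$. This order is attained for every constant choice of stepsize and relaxation. Thus $a/n$ guarantees only the exponent $3\nu/4$. Replacing $n$ in $a/n$ by the largest power of two not exceeding it raises the exponent to $\nu$.

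**Keywords.** Proximal contraction method; Rate of convergence; Regularization; Variational inclusion.

**2020 Mathematics Subject Classification.** 47H05, 47J25, 65K15.

## 1. Introduction

Let $\mathscr H$ be a real Hilbert space. We are concerned with the variational inclusion (VI)

$$\text{Find } u^*\in\mathscr H \text{ such that } 0\in\mathscr Au^*+fu^*, \tag{1.1}$$

where $\mathscr A$ is maximally monotone and $f$ is monotone and Lipschitz continuous. Composite convex minimization and monotone variational inequalities are of this form. The solution set $\Omega$ may contain many points. A strongly monotone Lipschitz operator $\mathscr F$ singles out one of them through the problem

$$\text{Find } u^\dagger\in\Omega \text{ such that } \langle\mathscr Fu^\dagger,u^*-u^\dagger\rangle\ge0,\quad\forall u^*\in\Omega. \tag{1.2}$$

In 2018, Zhang and Wang [1] gave a weakly convergent proximal contraction method for (1.1). In 2021, Hieu, Anh and Ha [2] added a regularization term $\alpha_n\mathscr F$ and obtained strong convergence to $u^\dagger$. In 2024, Ha, Hieu and Muu [3] incorporated $N$ inertial terms of lengths at most $\mu_{1,n},\dots,\mu_{N,n}$. Their main result [3, Theorem 4.1] states that $u_n\to u^\dagger$ under certain stepsize conditions and

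- (C1) $\alpha_n\to0$;
- (C2) $\sum_n\alpha_n=\infty$;
- (C3) $(\alpha_n-\alpha_{n+1})\alpha_n^{-2}\to0$;
- (C4) $\mu_{i,n}/\alpha_n\to0$ and $\sum_n\mu_{i,n}<\infty$ for each $i$.

Their example is $\alpha_n=n^{-p}$, $0<p<1$, and no rate is stated.

More is known for related methods. Maingé [4] needs only (C1) and (C2) for an extragradient-viscosity method. Boţ and Chenchene [5] prove strong convergence and an $O(1/n)$ residual for an anchored extragradient method for monotone equations. Rates for gap functions and residuals in hierarchical problems are obtained in [6, 7]. These quantities do not by themselves bound $\|u_n-u^\dagger\|$. Rates in norm are proved by Barros, Guigues, Behling and Santos [8] for Halpern iterations under Hölder error bounds.

The purpose of this paper is to determine when, and how fast, the method of [3] converges in norm. No error bound is assumed. The benchmark is the error $\delta(\alpha)$ of the exact solution of the regularized problem with parameter $\alpha$. We keep the stepsize conditions of [3] and prove the following.

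1. Condition (C3) can be deleted, and (C4) can be replaced by a condition that follows from either of its halves. The resulting conditions are necessary if the inertial terms may have arbitrary directions (Theorem 4.1).
2. Let $\delta(\alpha)=O(\alpha^\nu)$ with $0<\nu\le1$, and let the inertial terms be $o(\alpha_n^{1+\nu})$. For $\alpha_n=an^{-p}$, with $0<p\le 1$ and $a$ large if $p=1$, the exact worst-case order of $\|u_n-u^\dagger\|$ is $n^{-\theta}$, where
$$\theta=\min\Big\{p\nu,\ \frac{1-p+3p\nu}{4}\Big\} \tag{1.3}$$
(Theorems 5.1 and 5.2). The largest value of $\theta$ over $p$ is $\max\{\nu/(1+\nu),3\nu/4\}$, which is less than $\nu$.
3. Under the same assumptions on $\delta$ and on the inertia, suitable staircase sequences $\alpha_n\asymp1/n$ give the order $n^{-\nu}$, and a converse holds on each individual problem (Theorem 5.3). No sequence satisfying (C1)–(C3) guarantees this order (Remark 5.2).

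So the iterates can be polynomially slower than the regularized solutions they are meant to follow. The cause is a resonance produced by the gradual change of $\alpha_n$. To our knowledge, this effect and the exponent (1.3) are new.

Several ideas are borrowed. Halving a regularization parameter in stages is a standard device; see, e.g., [9]. Lemma 3.2 rests on the two-point case of the transportation formula in [10]. Cominetti, Peypouquet and Sorin [11] showed that an oscillating parameter can destroy the convergence of a Tikhonov flow. In our example the parameter is monotone, and the oscillation is built into the operator.

Section 2 fixes the assumptions and contains two lemmas on sequences. Section 3 concerns the regularized problems. Strong convergence is proved in Section 4 and the rates in Section 5. Section 6 treats two optimization problems.

## 2. Preliminaries

We use the standard terminology of monotone operator theory [12] and write $J_\lambda^{\mathscr A}=(I+\lambda\mathscr A)^{-1}$. The following assumptions are in force throughout.

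- (A1) $\mathscr A:\mathscr H\to2^{\mathscr H}$ is maximally monotone.
- (A2) $f:\mathscr H\to\mathscr H$ is monotone and $L$-Lipschitz continuous.
- (A3) $\Omega=(\mathscr A+f)^{-1}(0)$ is nonempty.
- (A4) $\mathscr F:\mathscr H\to\mathscr H$ is $\gamma$-strongly monotone and $k$-Lipschitz continuous.

Put $\mathscr T=\mathscr A+f$ and $\kappa=k/\gamma\ge1$. Then $\mathscr T$ is maximally monotone, $\Omega$ is closed and convex, and (1.2) has exactly one solution. The notation $a_n\asymp b_n$ means $a_n=O(b_n)$ and $b_n=O(a_n)$.

**Lemma 2.1.** [13] *If $\Psi_n\ge0$ and $\Psi_{n+1}\le(1-p_n)\Psi_n+o(p_n)$, where $p_n\in(0,1)$, $p_n\to0$ and $\sum p_n=\infty$, then $\Psi_n\to0$.*

**Lemma 2.2.** *Let $\tau_j\in[0,1]$ and $x_j,\mu_j,d_j,K_j\ge0$ satisfy*
$$x_{j+1}\le\big((1-\tau_j)(x_j+\mu_j)^2+\tau_jK_j^2\big)^{1/2}+d_j,\qquad m\le j<n.$$
*Then, with all sums taken over $m\le j<n$,*
$$x_n\le e^{-\frac12\sum\tau_j}x_m+\sum(\mu_j+d_j)+\Big(\sum\tau_jK_j^2\Big)^{1/2}.$$

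*Proof.* For $U,V\ge0$, the triangle inequality in $\mathbb R^2$ gives
$$\big((1-\tau)(U+V)^2+\tau K^2\big)^{1/2}\le e^{-\tau/2}U+(V^2+\tau K^2)^{1/2}.$$
The claim follows by induction on $n$, with $V$ equal to the last term of the asserted bound. □

## 3. Regularization

For $\alpha>0$, let $z_\alpha$ be the unique solution of $0\in\mathscr Tz+\alpha\mathscr Fz$. Put $z_0=u^\dagger$ and
$$\delta(\alpha)=\|z_\alpha-u^\dagger\|.$$
Thus $-\alpha\mathscr Fz_\alpha\in\mathscr Tz_\alpha$ for all $\alpha\ge0$.

**Lemma 3.1.** [2, Lemma 3] *One has $\delta(\alpha)\to0$ as $\alpha\to0^+$.*

We shall compare the iterates with points on chords of the curve $\alpha\mapsto z_\alpha$. For $\beta>0$ and $0\le\beta'\le\beta$, define
$$G(\beta,\beta')=\langle\mathscr Fz_\beta,z_{\beta'}-z_\beta\rangle,\qquad K(\beta,\beta')^2=3\kappa^2\|z_\beta-z_{\beta'}\|^2+\frac2\gamma\Big(1-\frac{\beta'}\beta\Big)G(\beta,\beta').$$

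**Lemma 3.2.** *One has $G(\beta,\beta')\ge0$. Let $t\in[0,1]$, $\alpha=t\beta+(1-t)\beta'>0$ and $\bar z=tz_\beta+(1-t)z_{\beta'}$. Then, whenever $\xi\in\mathscr Tv$,*
$$\langle\xi+\alpha\mathscr F\bar z,v-\bar z\rangle\ge-\alpha k\|z_\beta-z_{\beta'}\|\,\|v-\bar z\|-\alpha\Big(1-\frac{\beta'}\beta\Big)G(\beta,\beta').$$

*Proof.* Write $e=z_\beta-z_{\beta'}$ and $G=G(\beta,\beta')$. By the monotonicity of $\mathscr T$ and of $\mathscr F$,
$$0\ge\langle\beta\mathscr Fz_\beta-\beta'\mathscr Fz_{\beta'},e\rangle\ge-(\beta-\beta')G. \tag{3.1}$$
Hence $G\ge0$ if $\beta'<\beta$, while $G=0$ if $\beta'=\beta$.

Add the inequalities $\langle\xi+\beta\mathscr Fz_\beta,v-z_\beta\rangle\ge0$ and $\langle\xi+\beta'\mathscr Fz_{\beta'},v-z_{\beta'}\rangle\ge0$ with weights $t$ and $1-t$. Since $z_\beta=\bar z+(1-t)e$ and $z_{\beta'}=\bar z-te$, (3.1) gives
$$\langle\xi+t\beta\mathscr Fz_\beta+(1-t)\beta'\mathscr Fz_{\beta'},v-\bar z\rangle\ge-t(1-t)(\beta-\beta')G.$$
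The vector $t\beta\mathscr Fz_\beta+(1-t)\beta'\mathscr Fz_{\beta'}$ lies within $\alpha k\|e\|$ of $\alpha\mathscr F\bar z$. Finally, $t(1-t)(\beta-\beta')\le\alpha-\beta'\le\alpha(1-\beta'/\beta)$. □

The next lemma shows that the hypothesis $\delta(\alpha)=O(\alpha^\nu)$ covers several familiar situations. Part (ii) is a source condition of the kind used in Lavrentiev regularization [14].

**Lemma 3.3.** *Let $q,\nu\in(0,1]$.*

(i) *If $\operatorname{dist}(u,\Omega)\le C\|\xi\|^q$ for all $(u,\xi)$ in the graph of $\mathscr T$ near $(u^\dagger,0)$, then $\delta(\alpha)=O(\alpha^{q/2})$.*

(ii) *Let $\mathscr A=0$. If a bounded linear operator $Q$ satisfies $\|fu-Q(u-u^\dagger)\|=O(\|u-u^\dagger\|^{1+\nu})$ near $u^\dagger$ and $\mathscr Fu^\dagger\in\operatorname{ran}Q$, then $\delta(\alpha)=O(\alpha^\nu)$.*

(iii) *If $\mathscr H=\mathbb R^d$ and the graph of $\mathscr T$ is a finite union of convex polyhedra, then $\delta(\alpha)=O(\alpha)$.*

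*Proof.* Put $\xi_\alpha=-\alpha\mathscr Fz_\alpha$, so that $\|\xi_\alpha\|=O(\alpha)$.

(i) From $G(\alpha,0)\ge0$ and (1.2) we get
$$\gamma\delta(\alpha)^2\le\langle\mathscr Fu^\dagger,u^\dagger-z_\alpha\rangle\le\|\mathscr Fu^\dagger\|\operatorname{dist}(z_\alpha,\Omega)=O(\alpha^q).$$

(ii) Let $\mathscr Fu^\dagger=Qw$ and $z=u^\dagger-\alpha w$. Then $\|fz+\alpha\mathscr Fz\|=O(\alpha^{1+\nu})$. As $f+\alpha\mathscr F$ is $\alpha\gamma$-strongly monotone, $\|z-z_\alpha\|=O(\alpha^\nu)$.

(iii) For small $\alpha$, the pair $(z_\alpha,\xi_\alpha)$ belongs to one of the polyhedra that contain $(u^\dagger,0)$. Hoffman's bound [15] gives a point $(y_\alpha,0)$ of that polyhedron with $\|y_\alpha-z_\alpha\|=O(\alpha)$. The segment joining these two pairs lies in the graph of $\mathscr T$. Therefore
$$\langle t\xi_\alpha,\,y_\alpha+t(z_\alpha-y_\alpha)-u^\dagger\rangle\ge0,\qquad 0<t\le1.$$
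Dividing by $t$ and letting $t\to0$ gives $\langle\mathscr Fz_\alpha,y_\alpha-u^\dagger\rangle\le0$. Since $y_\alpha\in\Omega$, we also have $\langle\mathscr Fu^\dagger,y_\alpha-u^\dagger\rangle\ge0$. Consequently
$$\gamma\|y_\alpha-u^\dagger\|^2\le\langle\mathscr Fy_\alpha-\mathscr Fz_\alpha,y_\alpha-u^\dagger\rangle,$$
and so $\|y_\alpha-u^\dagger\|\le\kappa\|y_\alpha-z_\alpha\|=O(\alpha)$. □

## 4. Regularized inertial proximal contraction method

We state the method of [3] with a more general first step.

**Algorithm 1.** Take $u_1\in\mathscr H$, $r\in(0,2)$ and $\sigma>0$. For $n\ge1$, given $\alpha_n>0$, $\lambda_n>0$ and $\mu_n\ge0$, proceed as follows.

*Step 1.* Choose $w_n$ with $\|w_n-u_n\|\le\mu_n$.

*Step 2.* Compute $v_n=J^{\mathscr A}_{\lambda_n}\big(w_n-\lambda_n(fw_n+\alpha_n\mathscr Fw_n)\big)$.

*Step 3.* Set $u_{n+1}=w_n+r\sigma_nq_n$, where
$$q_n=v_n-w_n-\lambda_n(fv_n-fw_n),\qquad D_n=\langle v_n-w_n,q_n\rangle,\qquad\sigma_n=\min\{\sigma,D_n/\|q_n\|^2\},$$
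and $\sigma_n=\sigma$ if $q_n=0$.

The inertial point $w_n=u_n+\sum_i\theta_{i,n}(u_{n-i+1}-u_{n-i})$ of [3] is admissible in Step 1 with $\mu_n=\sum_i\mu_{i,n}$.

Following [2, 3], we say that condition PSC holds if there are positive constants $c_1,c_2,\underline\lambda,\bar\lambda$ such that, for all large $n$,
$$D_n\ge c_1\|v_n-w_n\|^2,\qquad\sigma_n\ge c_2,\qquad\underline\lambda\le\lambda_n\le\bar\lambda.$$
It holds for a constant stepsize below $1/L$, and for the backtracking and self-adaptive rules in [3, Lemma 4.1]. We use the notation
$$E_n=\|u_n-u^\dagger\|,\quad\rho_n=\|v_n-w_n\|,\quad s_n=r\sigma_n\lambda_n,\quad\tau_n=\gamma s_n\alpha_n,$$
$$\underline s=rc_2\underline\lambda,\quad\bar s=r\sigma\bar\lambda,\quad b=(2-r)c_1/\bar\lambda.$$

**Lemma 4.1.** *Assume PSC and (C1). For all large $n$, we have $\tau_n\le1$, and the following holds. If $\alpha_n=t\beta+(1-t)\beta'$ and $\bar z$ are as in Lemma 3.2, then*
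$$\|u_{n+1}-\bar z\|^2\le(1-\tau_n)\|w_n-\bar z\|^2+\tau_nK(\beta,\beta')^2-\frac b2s_n\rho_n^2. \tag{4.1}$$

*Proof.* Take $n$ so large that the inequalities of PSC hold and $\alpha_n\le\min\{b\gamma/(8k^2),1/(\gamma\bar s)\}$. Then $\tau_n\le1$. By Step 2,
$$\xi_n:=-q_n/\lambda_n-\alpha_n\mathscr Fw_n\in\mathscr Tv_n.$$
Write $x=\|w_n-\bar z\|$ and $\epsilon=\|z_\beta-z_{\beta'}\|$. Since $\sigma_n\|q_n\|^2\le D_n$,
$$\begin{aligned}\|u_{n+1}-\bar z\|^2&=x^2+2r\sigma_n\langle q_n,v_n-\bar z\rangle-2r\sigma_nD_n+r^2\sigma_n^2\|q_n\|^2\\&\le x^2-2s_n\langle\xi_n+\alpha_n\mathscr Fw_n,v_n-\bar z\rangle-bs_n\rho_n^2.\end{aligned} \tag{4.2}$$
By (A4), $\langle\mathscr Fw_n-\mathscr F\bar z,v_n-\bar z\rangle\ge\gamma x^2-kx\rho_n$. Together with Lemma 3.2, this gives
$$\frac1{\alpha_n}\langle\xi_n+\alpha_n\mathscr Fw_n,v_n-\bar z\rangle\ge\gamma x^2-kx\rho_n-k\epsilon(x+\rho_n)-\Big(1-\frac{\beta'}\beta\Big)G(\beta,\beta').$$
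We use the three inequalities
$$kx\rho_n\le\frac\gamma4x^2+\frac{k^2}\gamma\rho_n^2,\qquad k\epsilon x\le\frac\gamma4x^2+\gamma\kappa^2\epsilon^2,\qquad k\epsilon\rho_n\le\frac\gamma4\epsilon^2+\frac{k^2}\gamma\rho_n^2.$$
They show that the right-hand side is at least $\frac\gamma2x^2-\frac{2k^2}\gamma\rho_n^2-\frac\gamma2K(\beta,\beta')^2$. Insert this into (4.2) and use $4\alpha_nk^2/\gamma\le b/2$. □

We replace (C4) by a condition of Kushner–Clark type [16]:

$$\text{(C4}'\text{)}\qquad\lim_{m\to\infty}\ \sup\Big\{\sum_{j=m}^{n-1}\mu_j\ :\ n\ge m,\ \sum_{j=m}^{n-1}\alpha_j\le1\Big\}=0.$$

It holds if $\mu_n=o(\alpha_n)$, and it also holds if $\sum\mu_n<\infty$.

**Theorem 4.1.** (a) *Assume (C1), (C2), (C4′) and PSC. Then the sequence $\{u_n\}$ of Algorithm 1 converges strongly to $u^\dagger$.*

(b) *Suppose that $\{\alpha_n\}$ and $\{\mu_n\}$ violate one of (C1), (C2), (C4′). Then there are a problem in $\mathscr H=\mathbb R$ and a run of Algorithm 1 satisfying PSC for which $u_n\not\to u^\dagger$.*

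*Proof.* (a) Fix $\beta>0$ and let $n$ be large. Put $e=z_\beta-u^\dagger$ and $t=\alpha_n/\beta\le1$. We apply (4.1) with $\beta'=0$, so that $\bar z=u^\dagger+te$. Observe that
$$E_{n+1}^2-\|w_n-u^\dagger\|^2=\|u_{n+1}-\bar z\|^2-\|w_n-\bar z\|^2+2t\langle u_{n+1}-w_n,e\rangle.$$
With $L_1=L+1/\underline\lambda$, we have $\|u_{n+1}-w_n\|\le L_1s_n\rho_n$. Hence, for large $n$,
$$2t\langle u_{n+1}-w_n,e\rangle-\frac b2s_n\rho_n^2\le\frac{2L_1^2s_nt^2}{b}\delta(\beta)^2=\frac{2L_1^2\alpha_n}{b\gamma\beta^2}\,\tau_n\delta(\beta)^2\le\tau_n\delta(\beta)^2.$$
Also $\|w_n-\bar z\|^2\ge\frac12\|w_n-u^\dagger\|^2-\delta(\beta)^2$. These relations and (4.1) yield
$$E_{n+1}^2\le\Big(1-\frac{\tau_n}2\Big)(E_n+\mu_n)^2+\frac{\tau_n}2K_\beta^2,\qquad K_\beta^2:=2K(\beta,0)^2+4\delta(\beta)^2. \tag{4.3}$$

By (C1) and (C2), the large indices can be split into consecutive blocks $[m_i,m_{i+1})$ on each of which $\frac12\le\sum\alpha_j\le1$. By (C4′), the sum of the $\mu_j$ over the $i$-th block tends to zero. Put $P=e^{-\gamma\underline s/8}<1$ and $C=(\gamma\bar s/2)^{1/2}$. Lemma 2.2, applied to (4.3), gives
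$$E_{m_{i+1}}\le PE_{m_i}+CK_\beta+o(1),\qquad\max_{m_i\le n\le m_{i+1}}E_n\le E_{m_i}+CK_\beta+o(1).$$
Thus $\limsup E_n\le2CK_\beta/(1-P)$. By Lemma 3.1, $K_\beta\to0$ as $\beta\to0^+$, which proves (a).

(b) Take $f=0$ and $r=\sigma=\lambda_n=1$. Then PSC holds and $u_{n+1}=J_1^{\mathscr A}(w_n-\alpha_n\mathscr Fw_n)$. In both examples below, $u^\dagger=0$.

Let $\mathscr Au=u$, $\mathscr Fu=u-1$ and $w_n=u_n$. Then $2u_{n+1}=u_n+\alpha_n(1-u_n)$, so $u_n\to0$ forces (C1).

Now assume (C1). Let $\mathscr A=0$ and $\mathscr Fu=\gamma u$, where $\gamma\le\frac12$ and $\gamma\sup_n\alpha_n\le\frac12$. Take $u_1=1$ and $w_n=u_n+\mu_n$. Then $u_{n+1}=(1-\gamma\alpha_n)(u_n+\mu_n)$. It follows that $u_n\ge\prod_{j<n}(1-\gamma\alpha_j)$. It also follows that $u_n\ge\frac12\sum_{j=m}^{n-1}\mu_j$ whenever $\sum_{j=m}^{n-1}\alpha_j\le1$. So $u_n\to0$ forces (C2) and (C4′). □

Part (a) contains [3, Theorem 4.1]. The necessity of (C4′) refers to Step 1 as stated here. We do not claim it for the particular inertial directions of [3].

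## 5. Rate of convergence

### 5.1. Power sequences

**Theorem 5.1.** *Assume PSC and $\delta(\alpha)=O(\alpha^\nu)$ with $0<\nu\le1$. Let $\alpha_n=an^{-p}$ with $a>0$ and $0<p\le1$, and suppose that $a\gamma\underline s\ge3$ if $p=1$. If $\mu_n=O(\alpha_n^{1+\nu})$, then*
$$\|u_n-u^\dagger\|=O(n^{-\theta}),$$
*where $\theta$ is given by (1.3).*

*Proof.* Let $n$ be large and put $m=n-\lfloor n^p/2\rfloor\ge n/2$. Let $\ell$ be an integer with $1\le\ell\le n-m$, to be chosen below. The constants in $O(\cdot)$ depend neither on $n$ nor on $\ell$.

Choose integers $m=m_0<m_1<\dots<m_\ell=n$ with $m_{i+1}-m_i\le2(n-m)/\ell\le n^p/\ell$. Put $\beta_i=\alpha_{m_i}$ and $\Delta=\max_i\delta(\beta_i)$, so that $\Delta=O(n^{-p\nu})$. For $m_i\le j\le m_{i+1}$, write $\alpha_j=t_j\beta_i+(1-t_j)\beta_{i+1}$ and set
$$\bar z_j=t_jz_{\beta_i}+(1-t_j)z_{\beta_{i+1}}.$$
The two definitions at a node agree. The points $\bar z_j$ move monotonically along each chord, so
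$$\|\bar z_j-u^\dagger\|\le\Delta,\qquad\sum_{j=m}^{n-1}\|\bar z_{j+1}-\bar z_j\|\le2\ell\Delta. \tag{5.1}$$

Put $K_j=K(\beta_i,\beta_{i+1})$ for $m_i\le j<m_{i+1}$. We have
$$\sum_{m_i\le j<m_{i+1}}\tau_j=O(1/\ell),\qquad1-\frac{\beta_{i+1}}{\beta_i}\le\frac{m_{i+1}-m_i}{m_{i+1}}\le\frac{2n^{p-1}}\ell.$$
The nonnegative numbers $G(\beta_i,\beta_{i+1})$ almost telescope. Indeed, replacing $\mathscr Fz_{\beta_i}$ by $\mathscr Fu^\dagger$ gives
$$\sum_{i<\ell}G(\beta_i,\beta_{i+1})\le\langle\mathscr Fu^\dagger,z_{\beta_\ell}-z_{\beta_0}\rangle+2k\ell\Delta^2\le2\|\mathscr Fu^\dagger\|\Delta+2k\ell\Delta^2.$$
Therefore
$$\sum_{j=m}^{n-1}\tau_jK_j^2=O\big(\Delta^2+n^{p-1}\Delta/\ell^2\big). \tag{5.2}$$

By (4.1), Lemma 2.2 applies to $x_j=\|u_j-\bar z_j\|$ and $d_j=\|\bar z_{j+1}-\bar z_j\|$. Using (5.1), (5.2) and $\sum_{j=m}^{n-1}\mu_j=O(n^{-p\nu})$, we obtain
$$E_n\le P_nE_m+O\big(\ell\,n^{-p\nu}+\ell^{-1}n^{(p-1-p\nu)/2}\big),\qquad P_n=\exp\big(-\tfrac12a\gamma\underline s\,(n-m)n^{-p}\big).$$
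Choose $\ell=\lceil n^{(p+p\nu-1)/4}\rceil$. This is admissible for large $n$, since the exponent is at most $p/4$. The $O$-term becomes $O(n^{-\theta})$.

Now $P_n\to e^{-a\gamma\underline s/4}<1$. If $p<1$, then $n/m\to1$. If $p=1$, then $n/m\le2$, $\theta\le3/4$ and $\lim P_n\le e^{-3/4}$. In both cases there are $\vartheta<1$ and $C>0$ such that
$$n^\theta E_n\le\vartheta\,m^\theta E_m+C$$
for all large $n$. Since $m<n$, induction shows that $\{n^\theta E_n\}$ is bounded. □

For $p<1$ and without inertia, the recursion in the proof of [3, Theorem 4.1] leads to the exponent $\min\{p\nu,1-p\}$. This is smaller than $\theta$ when $p>1/(1+\nu)$. The next theorem shows that $\theta$ cannot be increased.

**Theorem 5.2.** *Let $\nu,p\in(0,1]$, $r\in(0,2)$ and $a,\sigma,\lambda>0$. Put $\bar r=r\min\{\sigma,1\}$ and $s=\bar r\lambda$, and suppose that $as\ge3$ if $p=1$. There is a problem in a separable Hilbert space, with $f=0$, $\mathscr A$ single-valued and continuous, and $\mathscr Fu=u-u^g$ for a fixed vector $u^g$, such that:*

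(i) *$\delta(\alpha)=O(\alpha^\nu)$;*

(ii) *every run of Algorithm 1 with $\lambda_n=\lambda$, $\alpha_n=an^{-p}$ and $\mu_n=o(\alpha_n^{1+\nu})$ satisfies*
$$\limsup_{n\to\infty}n^\theta\|u_n-u^\dagger\|>0.$$

*Proof.* When $f=0$, PSC holds with $\underline s=s$, and the algorithm reads
$$u_{n+1}=S_n(w_n),\qquad S_n(w)=(1-\bar r)w+\bar rJ_\lambda^{\mathscr A}\big(w-\lambda\alpha_n(w-u^g)\big).$$
Put $\chi=(p+p\nu-1)/4$, and call the case $\chi>0$ *resonant*. In that case $p>1/2$, $\chi\le p/4$ and $\theta=p\nu-\chi$. Otherwise $\theta=p\nu$. The letter $c$ denotes positive constants independent of $n$ and $j$.

*Step 1: the first coordinate.* Let $N_j=8^j$. Fix a nonincreasing $C^2$ function $\psi$ with $\psi=1$ on $(-\infty,0]$, $\psi=0$ on $[3,\infty)$ and $\psi'=-\frac12$ on $[1,2]$. For $t\ge1$, put
$$X(t)=t^{-p\nu}+\sum_{j\ge1}N_j^{-p\nu}\,\psi\Big(\frac{t-N_j}{N_j^p}\Big)$$
in the resonant case, and $X(t)=t^{-p\nu}$ otherwise. The $j$-th summand varies only on $[N_j,4N_j]$ and vanishes beyond it. Hence
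$$X(t)=O(t^{-p\nu}),\qquad-X'(t)\ge p\nu\,t^{-p\nu-1}.$$
In the resonant case, $X'=O(t^{-p\nu-p})$ and $X''=O(t^{-p\nu-2p})$. In both cases, therefore,
$$X'=o(t^{-1}),\qquad X''=o(t^{-p-1}),\qquad X''=o(t^{-p\nu-1}). \tag{5.3}$$

Define
$$x_n=X(n),\qquad\hat x_n=x_n+\frac{x_{n+1}-x_n}{\bar r},\qquad\Phi_n=\alpha_n(1-x_n)+\frac{x_n-x_{n+1}}s.$$
By (5.3), $\Phi_n/\alpha_n\to1$, and there is $n_*$ such that
$$\hat x_n-\hat x_{n+1}\ge\tfrac12(x_n-x_{n+1})>0,\qquad\Phi_n-\Phi_{n+1}\ge cn^{-p-1}\qquad(n\ge n_*). \tag{5.4}$$
So $\hat x_n$ and $\Phi_n$ decrease to zero. Let $\Phi:\mathbb R\to\mathbb R$ vanish on $(-\infty,0]$, satisfy $\Phi(\hat x_n)=\Phi_n$ for $n\ge n_*$, be affine between these nodes, and be constant on $[\hat x_{n_*},\infty)$. This function is nondecreasing and absolutely continuous. By construction,
$$\hat x_n+\lambda\Phi(\hat x_n)=x_n-\lambda\alpha_n(x_n-1),\qquad x_{n+1}=(1-\bar r)x_n+\bar r\hat x_n. \tag{5.5}$$

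In the nonresonant case, take $\mathscr H=\mathbb R$, $\mathscr A=\Phi$ and $u^g=1$, and pass to Step 3, ignoring the coordinates $y$.

*Step 2: the operator in the resonant case.* Consider only indices $j$ so large that $N_j\ge n_*$ and $N_j^p\ge8$. Let $W_j=\{n_j',\dots,n_j''\}$ be the set of integers in $[N_j+N_j^p,N_j+2N_j^p]$. Put
$$\omega_j=N_j^{\chi-p},\qquad\zeta_j=N_j^{-p}+\mathrm i\omega_j,\qquad\Lambda_n=N_j^{-p}\min\{n-n_j',\,n_j''-n\}\quad(n\in W_j).$$
For $\varepsilon>0$, define a continuous function $h_j:\mathbb R\to\mathbb C$ by
$$h_j(\hat x_n)=\varepsilon\,\omega_jN_j^{-p\nu}\Lambda_ne^{-\mathrm is\omega_jn}\qquad(n\in W_j).$$
It is affine between these nodes and zero outside $[\hat x_{n_j''},\hat x_{n_j'}]$. The supports of the $h_j$ are disjoint.

If $n,n+1\in W_j$, then $N_j^{-p}\le\omega_j$ gives
$$|h_j(\hat x_n)-h_j(\hat x_{n+1})|^2\le\varepsilon^2(1+s)^2\omega_j^4N_j^{-2p\nu}=\varepsilon^2(1+s)^2N_j^{-1-3p-p\nu}.$$
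For the same $n$ we have $x_n-x_{n+1}\ge\frac12N_j^{-p\nu-p}$. So (5.4) gives
$$4N_j^{-p}(\Phi_n-\Phi_{n+1})(\hat x_n-\hat x_{n+1})\ge cN_j^{-1-3p-p\nu}.$$
We can therefore fix $\varepsilon$ so small that
$$\sum_j\tfrac14N_j^p|h_j'|^2\le\Phi'\qquad\text{almost everywhere}. \tag{5.6}$$

Let $\mathscr H=\mathbb R\times\ell^2(\mathbb C)$, regarded as a real Hilbert space. Set $u^g=(1,0)$ and
$$\mathscr A(x,y)=\big(\Phi(x),\ (\zeta_jy_j-h_j(x))_j\big).$$
This operator is continuous, because the $\zeta_j$ are bounded and $\sup|h_j|\to0$. Let $u=(x,y)$ and $\tilde u=(\tilde x,\tilde y)$ with $\tilde x\le x$. Minimizing over each $y_j-\tilde y_j$, and then using the Cauchy–Schwarz inequality and (5.6), we find
$$\begin{aligned}\langle\mathscr Au-\mathscr A\tilde u,u-\tilde u\rangle&\ge(\Phi(x)-\Phi(\tilde x))(x-\tilde x)-\sum_j\tfrac14N_j^p|h_j(x)-h_j(\tilde x)|^2\\&\ge(x-\tilde x)\int_{\tilde x}^x\Big(\Phi'-\sum_j\tfrac14N_j^p|h_j'|^2\Big)\ge0.\end{aligned}$$
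Thus $\mathscr A$ is monotone. Being continuous and everywhere defined, it is maximally monotone [12].

*Step 3: the regularized solutions.* We have $\Omega=(-\infty,0]\times\{0\}$, and hence $u^\dagger=0$. The point $z_\alpha=(x,y)$ satisfies
$$\Phi(x)=\alpha(1-x),\qquad y_j=\frac{h_j(x)}{\zeta_j+\alpha}.$$
So $x>0$ and $\Phi(x)\le\alpha$. For small $\alpha$, there is $n\ge n_*$ with $x\in[\hat x_{n+1},\hat x_n]$. Then $\alpha\ge\Phi_{n+1}\ge cn^{-p}$ and $x=O(n^{-p\nu})$.

At most one $y_j$ is nonzero. In that case $n\in W_j$ and
$$|y_j|\le|h_j(x)|/\omega_j\le\varepsilon N_j^{-p\nu}=O(n^{-p\nu}).$$
Hence $\delta(\alpha)=O(n^{-p\nu})=O(\alpha^\nu)$, which is (i).

*Step 4: a slow orbit.* Let $u^\circ_{n_*}=(x_{n_*},0)$ and $u^\circ_{n+1}=S_n(u_n^\circ)$. By (5.5) and induction, the first coordinate of $u_n^\circ$ is $x_n$, and that of the corresponding resolvent point is $\hat x_n$. In the nonresonant case this already gives $\|u_n^\circ\|=n^{-\theta}$.

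In the resonant case, fix a large $j$ and let $\eta_n$ be the $j$-th complex coordinate of $u_n^\circ$. Solving the resolvent equation gives
$$\eta_{n+1}=\Big(1-\frac{s(\zeta_j+\alpha_n)}{1+\lambda\zeta_j}\Big)\eta_n+\frac{s\,h_j(\hat x_n)}{1+\lambda\zeta_j}.$$
For $n\in W_j$ we have $\alpha_n=O(N_j^{-p})$, and also $\omega_j^2\le N_j^{-3p/2}$. So the coefficient of $\eta_n$ equals $e^{-\mathrm is\omega_j}(1+O(N_j^{-p}))$. With $Y_n=e^{\mathrm is\omega_j(n-1)}\eta_n$, the recursion becomes
$$Y_{n+1}-Y_n=O(N_j^{-p})\,Y_n+\frac{s\varepsilon\omega_jN_j^{-p\nu}}{1+\lambda\zeta_j}\,\Lambda_n\qquad(n\in W_j).$$
Sum over $W_j$. This set has at most $N_j^p+1$ elements, and $\sum_{n\in W_j}\Lambda_n\ge cN_j^p$. It follows that
$$\max_{n_j'\le n\le n_j''+1}|\eta_n|\ge c\,\omega_jN_j^{p-p\nu}=cN_j^{-\theta}.$$
Thus $\limsup n^\theta\|u_n^\circ\|>0$ in both cases.

*Step 5: arbitrary runs.* Write $J_\lambda^{\mathscr A}=\frac12(I+R)$ with $R$ nonexpansive. For large $n$, the map $S_n$ is then Lipschitz continuous with constant
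$$\Big(1-\bar r+\frac{\bar r}2(1-\lambda\alpha_n)\Big)+\frac{\bar r}2(1-\lambda\alpha_n)=1-s\alpha_n.$$
For a run as in (ii), put $\Psi_n=n^{p\nu}\|u_n-u_n^\circ\|$. Since $ns\alpha_n\ge2$ for large $n$,
$$\Psi_{n+1}\le\Big(1+\frac1n\Big)(1-s\alpha_n)\big(\Psi_n+o(\alpha_n)\big)\le\Big(1-\frac{s\alpha_n}2\Big)\Psi_n+o(\alpha_n).$$
Lemma 2.1 gives $\Psi_n\to0$. As $\theta\le p\nu$, assertion (ii) follows from Step 4. □

**Remark 5.1.** For $r=\sigma=1$ and $w_n=u_n$, the iteration in Theorem 5.2 is
$$u_{n+1}=J_\lambda^{\mathscr A}\big(\lambda\alpha_nu^g+(1-\lambda\alpha_n)u_n\big).$$
This is the Halpern-type proximal point method of [17]. So (1.3) is the exact worst-case exponent for that method as well. For instance, with $\alpha_n=a/n$ and $a\lambda\ge3$, its error can be of order $n^{-3/4}$ along a subsequence, although $\delta(\alpha_n)=O(1/n)$.

### 5.2. Staircase sequences

Fix $a>0$ and put $\beta_j=a2^{-j}$. We call $\{\alpha_n\}$ a *staircase sequence* if there are indices $1=n_0<n_1<\cdots$ and a constant $B$ such that $\alpha_n=\beta_j$ for $n_j\le n<n_{j+1}$ and
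$$3\le\sum_{n_j\le n<n_{j+1}}\tau_n\le B\qquad\text{for all large }j. \tag{5.7}$$
Under PSC there are two simple examples.

- Take $\alpha_n=a2^{-\lfloor\log_2n\rfloor}$ with $a\gamma\underline s\ge3$.
- Take any $a>0$, and halve the parameter as soon as the sum of the $\tau_n$ in the current stage reaches $3$. This rule uses $\gamma$ and computed quantities, but not $L$, $k$ or $\nu$.

**Theorem 5.3.** *Assume PSC and let $\{\alpha_n\}$ be a staircase sequence. Let $\varphi:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\varphi(\alpha)/\alpha$ nonincreasing, and let $\mu_n=O(\alpha_n\varphi(\alpha_n))$. Then $\alpha_n\asymp1/n$, and*
$$\|u_n-u^\dagger\|=O(\varphi(1/n))\quad\text{if and only if}\quad\delta(\beta_j)=O(\varphi(\beta_j)).$$
*In particular, for $0<\nu\le1$, the conditions $\delta(\alpha)=O(\alpha^\nu)$ and $\mu_n=O(\alpha_n^{1+\nu})$ imply $\|u_n-u^\dagger\|=O(n^{-\nu})$.*

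*Proof.* By (5.7) and PSC, $n_{j+1}-n_j\asymp2^j$. So $n\asymp2^j$ throughout the $j$-th stage. This gives $\alpha_n\asymp1/n$ and $\varphi(\alpha_n)\asymp\varphi(1/n)$. Moreover, the sum $M_j$ of the $\mu_n$ over that stage is $O(\varphi(\beta_j))$.

Let $j$ be large. Apply (4.1) with $\beta=\beta'=\beta_j$, so that $K=0$ and $\bar z=z_{\beta_j}$. Write $e_j=E_{n_j}$ and $\delta_j=\delta(\beta_j)$. Since $e^{-3/2}<1/4$, Lemma 2.2 gives
$$|e_{j+1}-\delta_j|\le\|u_{n_{j+1}}-z_{\beta_j}\|\le\tfrac14(e_j+\delta_j)+M_j, \tag{5.8}$$
$$E_n\le e_j+2\delta_j+M_j\qquad(n_j\le n<n_{j+1}). \tag{5.9}$$

Suppose that $\delta_j=O(\varphi(\beta_j))$. As $\varphi(\beta_j)\le2\varphi(\beta_{j+1})$, (5.8) implies
$$\frac{e_{j+1}}{\varphi(\beta_{j+1})}\le\frac12\,\frac{e_j}{\varphi(\beta_j)}+O(1).$$
Hence $e_j=O(\varphi(\beta_j))$, and (5.9) gives the bound for all $n$.

Conversely, (5.8) yields $\frac34\delta_j\le e_{j+1}+\frac14e_j+M_j$. The right-hand side is $O(\varphi(\beta_j))$ if $E_n=O(\varphi(1/n))$. □

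**Remark 5.2.** No sequence satisfying (C1)–(C3) guarantees the order $n^{-\nu}$. Take $\mathscr H=\mathbb R$, $f=0$, $\mathscr Au=\max\{u,0\}^{1/\nu}$ and $\mathscr Fu=u-1$. Then $u^\dagger=0$ and $\delta(\alpha)\le\alpha^\nu$. With $\lambda_n=\lambda$, $w_n=u_n$, and $\bar r,s$ as in Theorem 5.2, we have
$$u_{n+1}-u_n=s\big(\alpha_n(1-u_n)-\mathscr Av_n\big),\qquad v_n=u_n+(u_{n+1}-u_n)/\bar r.$$
If $u_n=O(n^{-\nu})$, then $\mathscr Av_n=O(1/n)$, and summation gives $\sum_{n\le j<2n}\alpha_j=O(1)$. But (C1) and (C3) imply $\alpha_{n+1}^{-1}-\alpha_n^{-1}\to0$, and hence $n\alpha_n\to\infty$. This is a contradiction.

**Remark 5.3.** The exponent $\nu$ cannot be improved uniformly over problems with $\delta(\alpha)\le\alpha^\nu$ by methods that work in the span of the computed vectors. This follows from the classical chain construction (cf. [18]).

In $\mathbb R^{2n}$, let $\mathscr A=0$, $\mathscr F=I$ and $(fu)^{(i)}=u^{(i)}-u^{(i-1)}$, where $u^{(0)}$ stands for $c=(2n)^{-\nu-1/2}$. Then $f$ is monotone and $2$-Lipschitz continuous. The coordinates of $u^\dagger$ all equal $c$, and those of $z_\alpha$ are $c(1+\alpha)^{-i}$. Hence
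$$\delta(\alpha)\le c\sqrt{2n}\min\{1,2n\alpha\}\le\alpha^\nu.$$
Starting from $0$, after $n$ evaluations of $f$ such a method has changed only the first $n$ coordinates. Its error is therefore at least $(2n)^{-\nu}/\sqrt2$.

## 6. Applications

The rates below are those of Algorithm 1. We do not claim that they are optimal for these special classes.

### 6.1. Optimization problem

Consider
$$\min_{u\in\mathbb R^d}\big(\Gamma(u)+\Theta(u)\big), \tag{6.1}$$
where $\Gamma$ and $\Theta$ are proper, convex and piecewise linear-quadratic, and $\Theta$ has a Lipschitz continuous gradient on $\mathbb R^d$. Examples are $\ell^1$-regularized least squares and convex quadratic programming. This is problem (1.1) with $\mathscr A=\partial\Gamma$ and $f=\nabla\Theta$, and $J_\lambda^{\mathscr A}=\operatorname{prox}_{\lambda\Gamma}$.

The sum $\Gamma+\Theta$ is convex and piecewise linear-quadratic. So the graph of its subdifferential $\mathscr T$ is a finite union of convex polyhedra [19, Proposition 12.30]. Lemma 3.3(iii) and Theorem 5.3 give the following result.

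**Theorem 6.1.** *Suppose that (6.1) has a solution and that $\mathscr F$ satisfies (A4). If PSC holds, $\{\alpha_n\}$ is a staircase sequence and $\mu_n=O(\alpha_n^2)$, then $\|u_n-u^\dagger\|=O(1/n)$.*

### 6.2. Bilevel optimization problem

Let $g,h:\mathscr H\to\mathbb R$ have Lipschitz continuous gradients, with $g$ convex and $h$ strongly convex. Suppose that $S=\arg\min g$ is nonempty. The minimizer $u^\dagger$ of $h$ over $S$ solves (1.2) for $\mathscr A=0$, $f=\nabla g$ and $\mathscr F=\nabla h$. Lemma 3.3(ii), with $Q=\nabla^2g(u^\dagger)$, and Theorem 5.3 give a rate that requires no growth condition on $g$.

**Theorem 6.2.** *Suppose that $g$ has a $\nu$-Hölder continuous Hessian near $u^\dagger$, where $0<\nu\le1$, and that $\nabla h(u^\dagger)\in\operatorname{ran}\nabla^2g(u^\dagger)$. If PSC holds, $\{\alpha_n\}$ is a staircase sequence and $\mu_n=O(\alpha_n^{1+\nu})$, then $\|u_n-u^\dagger\|=O(n^{-\nu})$.*
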